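# A short proof of zero gap in extended duality on compact domains, and a counterexample to dual attainment

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended duality theorem of Chen and Chen says that the dual problem built from the $\ell_1^m$-penalty function has no duality gap. We prove this in three sentences for every feasible problem with continuous data on a compact domain, whether continuous, discrete or mixed, with the dual value defined as a supremum. The proof bounds one quotient on one sublevel set and needs no constraint qualification. The same quotient gives the least uniform penalty for each accuracy.

Chen and Chen also assert that finite multipliers attain the dual value. This holds for finite domains, but two examples in one variable show that it is false for continuous and mixed problems, even under their constraint qualification. We give a criterion for attainment and two sufficient conditions for it.

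**Keywords** Nonlinear programming · Duality gap · Extended duality · Exact penalty

## 1 Introduction

We consider the nonlinear program

$$(P_m)\qquad \min_{z\in X\times Y} f(z)\quad\text{subject to}\quad h(z)=0,\quad g(z)\le 0. \tag{1}$$

Here $z=(x,y)$, the set $X\subset\mathbb R^n$ is compact, and $Y\subset\mathbb Z^k$ is finite. The functions $f$, $h=(h_1,\dots,h_m)^T$ and $g=(g_1,\dots,g_r)^T$ are continuous in $x$ for each $y$. All problems in this paper are assumed feasible, so the optimal value $f^*$ is finite and attained.

The Lagrangian dual of (1) can have a positive gap. Chen and Chen [2] replace the Lagrangian by a penalty function with one multiplier for each constraint violation. Their main result has two parts.

* **Zero gap.** The optimal value of the new dual problem is $f^*$ [2, Theorems 3.2, 3.4, 3.6].
* **Attainment.** All sufficiently large finite multipliers achieve this value [2, Theorems 3.1, 3.3, 3.5]. Accordingly, the dual value is written in [2] as a maximum.

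They deduce the first part from the second, and in the continuous case they assume a constraint qualification for both.

We prove the zero gap directly, in all three settings, without differentiability or a constraint qualification. The dual value has to be defined as a supremum, because **attainment is false as stated in [2, Theorems 3.1 and 3.5]**. Section 3.4 gives counterexamples. Whenever the maximum written in [2] exists, it equals the supremum, and our theorems give the equality claimed there. For finite domains we prove attainment as well.

The idea is to aim at a level $t<f^*$ rather than at $f^*$. The penalty needed to lift a point to level $t$ is a quotient whose denominator is the constraint violation. For $t=f^*$ this quotient can blow up near an optimal point. For $t<f^*$ the points that need lifting lie in a compact set on which the denominator never vanishes.

## 2 Related previous work

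### 2.1 Removing the duality gap

The equality of the primal and dual values follows from classical penalty theory, and we do not claim it as new. The existing routes to it that we know are as follows.

The argument in [2] treats separately the feasible set, a neighborhood of it, and the rest of the domain. It uses directional derivatives in the neighborhood and needs further arguments for discrete and mixed problems. The neighborhood step is incorrect.

The textbook argument [7] takes minimizers for a sequence of increasing penalties, passes to a limit point, and proves that this point is feasible and optimal. Another route characterizes a zero gap by lower semicontinuity of a perturbation function [9], [4, Theorem 2], which must then be verified by compactness. Lefebvre and Schmidt [6] establish an asymptotically zero gap for augmented Lagrangian duals of nonconvex mixed-integer programs.

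The shortest alternative we know adapts the proof of Dini's theorem [10, Theorem 7.13]. The sets on which successive penalty functions exceed $t$ are open, increase, and cover the domain, so one of them is the whole domain.

Our proof needs no sequence of penalties, limit point, perturbation function or covering. It uses only the boundedness of a continuous function on a compact set. The saving over the covering argument is modest, but the quotient also identifies the least penalty that suffices. An argument this elementary may well have been noticed before.

### 2.2 Exact penalties

At the level $t=f^*$, the quotient we use is well known. It appears, constraint by constraint, in the discrete proof of Chen and Chen [2, (40)–(41)]. Its local form is Dolgopolik's formula for the least exact penalty parameter [3, Theorem 2.3]. These are the closest sources of our proof, which lowers the level in their quotient.

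Burke [1] showed that exact penalization is equivalent to calmness. Peng, Kasimbeyli, Flores-Bazán and Yao [8] characterize dual attainment for the sharp augmented Lagrangian in the same way and determine the least exact penalty. Exactness under the Mangasarian–Fromovitz condition goes back to Han and Mangasarian [5]. Proposition 3.1(b) and Theorem 3.4 below are versions of these known results, included to replace the false statements. No proof below relies on a cited result.

## 3 Theory of extended duality

We begin with continuous problems. Since their domain may be any compact set, the discrete and mixed problems will be special cases.

### 3.1 Extended duality for continuous optimization

Let $X\subset\mathbb R^n$ be compact, let $f,h,g$ be continuous on $X$, and consider the feasible problem

$$(P_c)\qquad \min_{x\in X} f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0. \tag{2}$$

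Let $x^*$ be a constrained global minimum, so that $f^*=f(x^*)$.

**Definition 3.1** Write $g_j^+=\max(0,g_j)$. For $\alpha\ge0$ and $\beta\ge0$, the $\ell_1^m$-penalty function of [2] is

$$L_m(x,\alpha,\beta)=f(x)+\sum_{i=1}^m\alpha_i|h_i(x)|+\sum_{j=1}^r\beta_jg_j^+(x). \tag{3}$$

The extended dual function and the extended dual value are

$$q(\alpha,\beta)=\min_{x\in X}L_m(x,\alpha,\beta),\qquad q^*=\sup_{\alpha\ge0,\ \beta\ge0}q(\alpha,\beta). \tag{4}$$

**Definition 3.2** The total violation is $v=\sum_i|h_i|+\sum_jg_j^+$. It is continuous and nonnegative, and it vanishes exactly at the feasible points.

**Theorem 3.1** (Zero gap for continuous problems) *For $P_c$ and every $t<f^*$, there is a finite $c\ge0$ such that*

$$t\le q(\alpha,\beta)\le f^*\qquad\text{whenever all }\alpha_i,\beta_j\ge c. \tag{5}$$

*Moreover, $q^*=f^*$.*

*Proof* The compact set $K=\{x\in X: f(x)\le t\}$ contains no feasible point, so $(t-f)/v$ is continuous on $K$ and is therefore bounded above there by some $c\ge0$. If all $\alpha_i,\beta_j\ge c$, then $L_m\ge f+cv\ge t$ throughout $X$: on $K$ by the choice of $c$, and off $K$ because $f>t$. Since $q(\alpha,\beta)\le L_m(x^*,\alpha,\beta)=f^*$ for all multipliers, (5) holds, and $q^*=f^*$ because $t<f^*$ is arbitrary. □

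This proves the main theorem. We next record what the quotient says about the size of the penalties. For $t\le f^*$, every point with $f(x)<t$ is infeasible, so we may define

$$c(t)=\sup\left\{\frac{t-f(x)}{v(x)}:\ x\in X,\ f(x)<t\right\}\in[0,\infty], \tag{6}$$

with $\sup\emptyset=0$. The proof above shows that $c(t)$ is finite for $t<f^*$. Let $\mathbf 1$ denote a vector of ones.

**Proposition 3.1** *The following hold for $P_c$.*

*(a) For $t\le f^*$ and $c\ge0$, we have $q(c\mathbf 1,c\mathbf 1)\ge t$ if and only if $c\ge c(t)$.*

*(b) The supremum in (4) is attained if and only if $c(f^*)<\infty$. In that case $q(\alpha,\beta)=f^*$ whenever all $\alpha_i,\beta_j\ge c(f^*)$.*

*Proof* The inequality $f+cv\ge t$ is automatic where $f\ge t$. Elsewhere it is equivalent to $c\ge(t-f)/v$. This proves (a).

The function $q$ is nondecreasing in each multiplier and never exceeds $f^*$. So if $q(\alpha,\beta)=f^*$, then (a) with $c$ equal to the largest multiplier gives $c(f^*)<\infty$. Conversely, if $c(f^*)<\infty$, then (a) and monotonicity give the last assertion of (b). □

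### 3.2 Extended duality for discrete optimization

Let $P_d$ be a feasible problem of the form (2) with $X$ replaced by a finite set $Y\subset\mathbb Z^k$, and with arbitrary real-valued $f,h,g$.

**Theorem 3.2** (Zero gap and attainment for discrete problems) *For $P_d$, we have $q(\alpha,\beta)=q^*=f^*$ whenever all multipliers are sufficiently large.*

*Proof* A finite set is compact and every function on it is continuous, so $P_d$ is an instance of $P_c$. The supremum defining $c(f^*)$ runs over finitely many numbers, and Proposition 3.1(b) applies. □

### 3.3 Extended duality for mixed optimization

For $P_m$, define $L_m$, $q$, $q^*$, $v$ and $c(t)$ as above, with $X\times Y$ in place of $X$.

**Theorem 3.3** (Zero gap for mixed problems) *The conclusions of Theorem 3.1 and Proposition 3.1 hold for $P_m$. In particular, $q^*=f^*$.*

*Proof* The set $X\times Y$ is compact in $\mathbb R^{n+k}$. Since $Y$ is finite, continuity in $x$ for each $y$ is continuity on $X\times Y$. Thus $P_m$ is an instance of $P_c$. □

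### 3.4 Illustrative examples

The constraint qualification of [2, Definition 3.4] requires that no direction $p$ satisfy

$$f'(x^*;p)\ne0,\qquad h_i'(x^*;p)=0\ \text{ for all }i,\qquad g_j'(x^*;p)=0\ \text{ for all active }j. \tag{7}$$

It is claimed in [2, Theorem 3.1] that finite multipliers then give $q(\alpha,\beta)=f^*$. In both examples below, $X=[-1,1]$, the only feasible point is $x^*=0$, and $f^*=0$.

**Example 3.1** Take $f(x)=x$, $h(x)=x^2$ and $g(x)=x$. The inequality is active at $0$, and $g'(0;p)=f'(0;p)=p$. Hence no direction satisfies (7), and the qualification holds. Yet for any $\alpha,\beta\ge0$, the point $x=-1/(1+\alpha)\in X$ gives

$$q(\alpha,\beta)\le-\frac1{1+\alpha}+\frac{\alpha}{(1+\alpha)^2}=-\frac1{(1+\alpha)^2}<f^*.$$

**Example 3.2** Take $f(x)=-x^2$ and $h(x)=x^4$, with no inequality. The qualification holds because $f'(0;p)=0$ for all $p$. Yet for any $\alpha\ge0$, the point $x=(1+\alpha)^{-1/2}\in X$ gives

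$$q(\alpha)\le-\frac1{(1+\alpha)^2}<f^*.$$

In each example $q^*=0$ by Theorem 3.1, but the dual problem has no maximizer. Each therefore refutes [2, Theorem 3.1]. Adding a discrete variable on which nothing depends refutes [2, Theorem 3.5].

The examples expose two separate errors in part (b), case (2), of the proof of [2, Theorem 3.1]. First, an active inequality with a negative directional derivative contributes no penalty in that direction (Example 3.1). Second, a zero directional derivative of $f$ does not prevent $f$ from decreasing (Example 3.2).

### 3.5 Attainment by finite penalties

This subsection is not needed for the zero gap. Condition (a) below modifies (7) to exclude both failures. Condition (b) is the Mangasarian–Fromovitz condition. For continuously differentiable data it covers regular interior points, where the gradients of the equalities and active inequalities are linearly independent.

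**Theorem 3.4** *Suppose that every constrained global minimum $(\bar x,\bar y)$ of $P_m$ satisfies one of the following conditions, in which $f,h,g$ are regarded as functions of $x$ with $y=\bar y$.*

*(a) The functions are defined and Lipschitz on a neighborhood of $\bar x$ in $\mathbb R^n$ and have one-sided directional derivatives at $\bar x$. No $p\ne0$ satisfies*

$$f'(\bar x;p)\le0,\qquad h_i'(\bar x;p)=0\ \text{ for all }i,\qquad g_j'(\bar x;p)\le0\ \text{ for all active }j. \tag{8}$$

*(b) The point $\bar x$ is interior to $X$, and the functions are continuously differentiable near it. The gradients $\nabla h_i(\bar x)$ are linearly independent, and some $d$ satisfies $\nabla h_i(\bar x)^Td=0$ for all $i$ and $\nabla g_j(\bar x)^Td<0$ for all active $j$.*

*Then $q(\alpha,\beta)=f^*$ whenever all multipliers are sufficiently large.*

*Proof* Suppose not. For each integer $\nu\ge1$, let $z_\nu$ minimize $f+\nu v$ on $X\times Y$. By the monotonicity of $q$,

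$$f(z_\nu)+\nu v(z_\nu)<f^*. \tag{9}$$

Thus $z_\nu$ is infeasible, and $v(z_\nu)\to0$ because $f$ is bounded below. Along a subsequence, $z_\nu=(x_\nu,\bar y)\to(\bar x,\bar y)$. The limit is feasible and has value at most $f^*$, so it is a constrained global minimum. We suppress $\bar y$ from now on.

Assume (a) holds at $\bar x$. Write $x_\nu=\bar x+s_\nu p_\nu$ with $s_\nu>0$ and $\|p_\nu\|=1$, and pass to a subsequence with $p_\nu\to p$. By the Lipschitz property,

$$\frac{\phi(x_\nu)-\phi(\bar x)}{s_\nu}\to\phi'(\bar x;p)$$

for each $\phi$ among $f,h_i,g_j$. Dividing (9), with $f^*=f(\bar x)$, by $s_\nu$ shows that $f'(\bar x;p)\le0$ and $v(x_\nu)/s_\nu\to0$. Hence the unit vector $p$ satisfies (8), a contradiction.

Assume (b) holds at $\bar x$. Pass to a subsequence on which each $\sigma_i=\operatorname{sign}h_i(x_\nu)\in\{-1,0,1\}$ is constant. Solve $\nabla h_i(\bar x)^Tp=-\sigma_i$ for all $i$, and add a large multiple of $d$ to $p$ so that also $\nabla g_j(\bar x)^Tp\le-1$ for all active $j$.

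For large $\nu$, the inequalities inactive at $\bar x$ are strict at $x_\nu$. By continuity of the gradients, each constraint violated at $x_\nu$ contributes at most $-1+o(1)$ to the one-sided derivative $v'(x_\nu;p)$. Every other constraint contributes $o(1)$. At least one constraint is violated, so for large $\nu$,

$$(f+\nu v)'(x_\nu;p)\le\nabla f(x_\nu)^Tp-\nu/2<0.$$

This contradicts the minimality of $x_\nu$, which is interior to $X$ for large $\nu$. □

## 4 Conclusions

For feasible problems with continuous data on a compact domain, the extended dual supremum equals the optimal value. The whole proof is the boundedness of $(t-f)/v$ on the set $\{f\le t\}$ for $t<f^*$, and it covers continuous, discrete and mixed variables at once. Finite multipliers attain the supremum exactly when the quotient at $t=f^*$ is bounded on $\{f<f^*\}$. This holds on finite domains and under the hypotheses of Theorem 3.4, but the constraint qualification of [2] does not guarantee it.
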